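\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{example}{Example}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\begin{minipage}{0.97\linewidth}
\textbf{#1}\par\smallskip\textbf{Input:} #2\par\textbf{Question:} #3
\end{minipage}}\end{center}}
\newcommand{\cd}{\textsc{Candidate Deletion-Kemeny Score}\xspace}
\newcommand{\gt}{\textsc{Grid Tiling with $\leq$}\xspace}
\newcommand{\wone}{\textsf{\textup{W[1]}}}
\newcommand{\np}{\textsf{\textup{NP}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\kt}{\mathtt{KT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\bgt}{\mathtt{bgt}}
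\newcommand{\dis}{\mathtt{dis}}
\newcommand{\best}{\mathtt{best}}

\title{Candidate Deletion for Kemeny Score: A Parameterized Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cd, we are given rankings of $m$ candidates, a target ranking $X$, and a deletion cost for each candidate. The task is to delete candidates within a budget so that the total Kendall tau distance from $X$ drops to at most $k$. Jain and Thakur [2026] solved the case $k=0$ in polynomial time and left the general case open. We determine, in terms of the number of rankings and the size of the costs, when their result extends to an algorithm that is fixed-parameter tractable in $k$. For a single ranking and costs at most $m^{\alpha}$, where $\alpha>0$ is any constant, the problem is \wone-hard and \np-complete. Under the Exponential Time Hypothesis, this case has no $f(k)\,m^{o(k^{1/5})}$-time algorithm. For two rankings, the problem is \wone-hard even with unit costs. Both restrictions are sharp: for a single ranking and costs at most $m^{o(1)}$, we give a fixed-parameter algorithm.
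\end{abstract}

\section{Introduction}

Kemeny's rule measures how well a ranking summarizes a profile by counting pairwise disagreements. Finding the best summary is \np-hard~\cite{BTT}, even for three input rankings~\cite{Madarasi,Peters}. However, it is fixed-parameter tractable in the number $k$ of disagreements~\cite{Betzler}, so profiles that are close to unanimous are easy to aggregate.

Jain and Thakur~\cite{JT} asked how hard it is to \emph{make} a profile close to a prescribed ranking. They gave polynomial-time algorithms for bribing voters, swapping adjacent candidates, deleting rankings, and completing partial rankings. One action resisted their methods.

\defproblem{\cd}{a set $\C$ of $m$ candidates, rankings $\R=(R_1,\ldots,R_n)$ and $X$ over $\C$, a function $\cost\colon\C\to\mathbb{N}$, and integers $\bgt,k\geq 0$.}{Is there a set $K\subseteq\C$ with $\cost(\C\setminus K)\leq\bgt$ and $\sum_{i=1}^n\kt(X|_K,R_i|_K)\leq k$?}

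Here $\kt$ is the Kendall tau distance. They showed that the case $k=0$ is solvable in polynomial time for any number of rankings and any costs~\cite[Theorem 16]{JT}. For $n=1$, they proved the problem equivalent to weighted partial vertex cover on permutation graphs, without settling the complexity of either. They conjectured that the general problem is \np-hard.

In this paper, we ask how far the algorithm for $k=0$ can be pushed. Every constant $k$ is easily handled in time $m^{\mathcal{O}(k)}$, up to a polynomial factor (see Section~\ref{sec:fpt}). The real question is whether $k$ can be removed from the exponent, as it can for the Kemeny score itself.

\paragraph{\bf Unit Costs vs General Costs.} The answer depends on the costs. The following example shows why.

\begin{example}
Let $X=a\prec b\prec c\prec d$, let the only ranking be $d\prec a\prec b\prec c$, and let $k\leq 2$. With unit costs, it is optimal to delete $d$. If the cost of $d$ is raised to $4$, then it is optimal to keep $d$ and only $k$ of the candidates $a,b,c$, although these three are ranked exactly as in $X$.
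\end{example}

An expensive candidate can thus limit how much of a long agreeing sequence is kept. Our first reduction exploits this effect, and our second obtains a similar effect from an additional ranking. When neither is available, a long agreeing sequence is better than any small group of disagreeing candidates around it, and this leads to an algorithm. Together, the three results give the following classification.

\begin{theorem}\label{thm:main}
Fix an integer $n\geq1$ and a real $\alpha\geq0$. Consider \cd with $n$ rankings and costs in $\{1,\ldots,\lfloor m^\alpha\rfloor\}$, parameterized by $k$. The problem is fixed-parameter tractable if $n=1$ and $\alpha=0$, and it is \wone-hard otherwise.
\end{theorem}

Table~\ref{tab:summary} gives more detail. The reduction for one ranking runs in polynomial time, so it also confirms the conjecture of Jain and Thakur. Their summary table lists the one-ranking case as polynomial, although the theorem it refers to~\cite[Theorem 19]{JT} states only the equivalence mentioned above. That entry cannot hold unless $\mathsf{P}=\np$.

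\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
{\bf Largest cost} & {\bf One ranking} & {\bf Two or more rankings}\\
\hline
$1$ & \textsf{FPT} [Theorem~\ref{thm:fpt}] & \wone-hard [Theorem~\ref{thm:two}]\\
\hline
$m^{o(1)}$ & \textsf{FPT} [Corollary~\ref{cor:subpoly}] & \wone-hard [Theorem~\ref{thm:two}]\\
\hline
$m^{\alpha}$, $\alpha>0$ & \wone-hard, \np-complete [Theorem~\ref{thm:one}] & \wone-hard, \np-complete [Theorem~\ref{thm:one}]\\
\hline
\end{tabular}
\caption{Complexity of \cd with parameter $k$. For $k=0$, all six cases are solvable in polynomial time~\cite{JT}.}
\label{tab:summary}
\end{table}

\paragraph{\bf Related Work.} Deleting candidates so that $X$ becomes a Kemeny consensus is $\Sigma_2^p$-complete~\cite{FH}. That problem compares $X$ with all other rankings, whereas ours only evaluates $X$.

Partial vertex cover is \np-hard on bipartite graphs~\cite{AS,JV}. In its complementary form, the sparsest subgraph problem, it is also \np-hard on chordal graphs~\cite{WBG}. Neither class is contained in the permutation graphs, so these results do not apply to a single ranking.

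The work closest to ours in technique is that of Guillemot and Marx~\cite{GM}. They showed that finding a given pattern in a permutation is fixed-parameter tractable, and that the partitioned and three-dimensional variants are \wone-hard. Tractability for one ranking with unit costs can also be derived from their algorithm and Lemma~\ref{lem:components} below. To handle costs, we combine their idea of assigning the elements of a pattern to monotone subsequences with the minimum cut method for monotone constraints~\cite{HN,Picard}. In their hard problems the pattern is prescribed. Here only the \emph{number} of disagreements is bounded, so a solution may abandon some gadgets and take many candidates from others. Preventing this is the main task in both of our reductions.

\paragraph{Road Map.} Section~\ref{sec:prelim} sets up the tools shared by the reductions. Sections~\ref{sec:one} and~\ref{sec:two} prove the lower bounds for one and two rankings, respectively. Section~\ref{sec:fpt} gives the algorithm and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions.

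\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $c\prec_\pi c'$ if the ranking $\pi$ places $c$ before $c'$. The restriction of $\pi$ to a set $K$ is $\pi|_K$. Two candidates \emph{disagree} in $\pi$ and $\pi'$ if these rankings order them differently, and $\kt(\pi,\pi')$ is the number of such pairs. For a numerical function $g$ on candidates, $g(K)=\sum_{c\in K}g(c)$. We abbreviate $\dis(K)=\sum_i\kt(X|_K,R_i|_K)$. A \emph{solution} is a set $K$ of \emph{kept} candidates with $\cost(\C\setminus K)\leq\bgt$ and $\dis(K)\leq k$. Adding copies of $X$ to $\R$ does not change $\dis$, so hardness for $n$ rankings carries over to any larger number.

A problem is fixed-parameter tractable (\textsf{FPT}) if every instance $\mathcal{I}$ can be solved in time $f(k)|\mathcal{I}|^{\mathcal{O}(1)}$. Throughout, $f$ denotes a computable function. See~\cite{Cygan} for \wone-hardness and the Exponential Time Hypothesis (ETH). Both reductions start from the following problem.

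\defproblem{\gt}{integers $t,N\geq2$ in unary, and nonempty sets $S_{i,j}\subseteq[N]^2$ for $i,j\in[t]$.}{Can we choose $(a_{i,j},b_{i,j})\in S_{i,j}$ so that $a_{i,j}\leq a_{i+1,j}$ whenever $i<t$, and $b_{i,j}\leq b_{i,j+1}$ whenever $j<t$?}

\begin{proposition}[{\cite{MS}; see \cite[Theorems 14.28 and 14.30]{Cygan}}]\label{prop:gt}
\gt is \wone-hard with parameter $t$. Under ETH, it has no $f(t)N^{o(t)}$-time algorithm.
\end{proposition}

The proof is a polynomial-time reduction from \textsc{Clique}, so the problem is \np-hard as well.

\paragraph{Layouts.} In a \emph{layout}, each candidate has a \emph{cell} $(x,y)\in\mathbb{Q}^2$, an \emph{offset} $(a,b)\in\mathbb{Z}^2$, and a \emph{copy number} $j$. We call $x$ the column and $y$ the row of the cell. Candidates with the same cell and offset form a \emph{bundle}, and their copy numbers are $1,2,\ldots$. The \emph{horizontal ranking} sorts the candidates lexicographically by $(x,a,y,b,j)$. The \emph{vertical ranking} sorts them by $(y,b,x,a,j)$. Cells $(x,y)$ and $(x',y')$ \emph{cross} if $(x-x')(y-y')<0$. Comparing the two sort keys gives the following.

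\begin{obs}\label{obs:layout}
Consider two candidates with cells $(x,y),(x',y')$ and offsets $(a,b),(a',b')$. In the horizontal and vertical rankings:
\begin{enumerate}
\item[(a)] if $x\neq x'$ and $y\neq y'$, they disagree exactly when their cells cross;
\item[(b)] if $x=x'$ and $y<y'$, they agree exactly when $a\leq a'$;
\item[(c)] if $y=y'$ and $x<x'$, they agree exactly when $b\leq b'$;
\item[(d)] if they share a cell, they agree when their offsets are equal, and disagree when $a<a'$ and $b>b'$.
\end{enumerate}
\end{obs}

\begin{lemma}\label{lem:bundles}
Suppose that $\nu\geq M$ objects are partitioned into parts of size at most $M$. Then the number of pairs of objects in different parts is at least $M(\nu-M)$, and also at least $\nu(\nu-M)/2$.
\end{lemma}
\begin{proof}
Each object is separated from at least $\nu-M$ others, which gives the second bound. For the first, while two nonempty parts have size below $M$, move an object from the smaller to the larger, breaking ties arbitrarily. Each move decreases the number of separated pairs. At the end some part has size $M$, and it is separated from the other $\nu-M$ objects.
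\end{proof}

\section{Candidate Deletion with One Ranking}\label{sec:one}

In this section, we prove the lower bound for a single ranking. The cells of our layout form two increasing chains. The lower chain stores the values of variables in large bundles. The upper chain checks constraints using single candidates. We choose the costs so that trading candidates between the two chains is never profitable.

We first arrange the grid along a line. Given an instance of \gt, let $p=2t^2$ and $d=N^2$, and identify $[N]^2$ with $[d]$. Take variables $z_1,\ldots,z_p$ over $[d]$. Represent position $(i,j)$ by the variable with index $1+(i-1)t+(j-1)(t+1)$. These indices are at most $p$. They are distinct, since the residue modulo $t$ determines $j$.

For all $u,u'\in[p]$ with $u'-u\in\{t,t+1\}$, we define a relation $E_{u,u'}\subseteq[d]^2$. If $u$ and $u'$ represent neighbouring positions, it consists of the pairs of elements of the two corresponding sets that satisfy the required inequality. Otherwise, it is $[d]^2$. The instance is a yes-instance if and only if some assignment has $(z_u,z_{u'})\in E_{u,u'}$ for all these relations. We call such an assignment \emph{satisfying}. We assume that every relation is nonempty, since otherwise the answer is no.

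\paragraph{The candidates.} Let $D=2t+1$, $s=3(2p-D)$, and $M=24s$. For $\ell\in[2p]$, let $o(\ell)=\lceil\ell/2\rceil$. The layout has four kinds of cells.

\begin{description}
\item[Selectors.] For $u\in[p]$, the cells $(2u-1,2u-1)$, $(2u,2u-1)$, and $(2u,2u)$ belong to variable $u$. The second one is the \emph{leader} of $u$. Each of the three contains, for every $v\in[d]$, a bundle of $M$ candidates with offset $(v,-v)$.
\item[Walls.] For $u\in[p-1]$, the $u$th wall is the cell $(2u+\frac12,2u+\frac12)$. It contains one bundle of $M$ candidates with offset $(0,0)$.
\item[Tests.] For $\ell\in[2p-D]$, the cell $(\ell,\ell+D)$ contains one candidate with offset $(v,-v')$ for every $(v,v')\in E_{o(\ell),o(\ell+D)}$.
\item[Pins.] For $\ell\in[2p-D]$, the cell $(\ell,\ell+D+\frac13)$ belongs to variable $o(\ell)$, and the cell $(\ell-\frac13,\ell+D)$ belongs to variable $o(\ell+D)$. Each contains one candidate with offset $(v,-v)$ for every $v\in[d]$.
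\end{description}

The test with $\ell=2u-1$ uses $E_{u,u+t}$, and the test with $\ell=2u$ uses $E_{u,u+t+1}$. Hence every relation has a test. Let $X$ be the horizontal ranking, and let the only ranking in $\R$ be the vertical one.

Selectors and walls are \emph{lower} cells. Tests and pins are \emph{upper} cells, and there are $s$ of them. For an upper cell $U$, let $\tau(U)$ be the number of lower cells that cross it. We write $\tau(c)=\tau(U)$ for each candidate $c$ in $U$, and we set
\[
k=M\sum_{U\text{ upper}}\tau(U).
\]

\begin{lemma}\label{lem:geometry}
No two lower cells cross, and no two upper cells cross. Every upper cell $U$ crosses at least $t$ walls, and $\tau(U)\leq 8t$.
\end{lemma}
\begin{proof}
The lower cells can be listed so that both coordinates are nondecreasing, and so can the upper cells. This proves the first statement.

Let $U$ be an upper cell created for the index $\ell$, and let $u=o(\ell)$ and $u'=o(\ell+D)$. Lower cells satisfy $y\leq x$ and upper cells satisfy $y>x$. So a lower cell that crosses $U$ has a larger column and a smaller row than $U$. The column of $U$ lies in $[2u-\frac43,2u]$, and its row lies in $[2u'-1,2u'+\frac13]$. Thus $U$ crosses exactly the walls $u,\ldots,u'-1$, and it crosses only selectors of the variables $u,\ldots,u'$. Since $u'-u\in\{t,t+1\}$, it crosses at least $t$ walls, and $\tau(U)\leq(t+1)+3(t+2)\leq 8t$.
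\end{proof}

\paragraph{The costs.} Let $\C_0$ be the set of candidates outside the walls. We define three functions on $\C_0$, and let them vanish on the walls.
\begin{itemize}
\item Let $\beta(c)=2$ if $c$ is in a selector, and $\beta(c)=3\tau(c)$ if $c$ is in an upper cell.
\item Let $\eta(c)=1$ if $c$ is in a pin, and $\eta(c)=0$ otherwise.
\item Let $g_u\leq6$ be the number of selectors and pins of variable $u$ other than its leader. Suppose that $c$ has copy number $1$ and offset $(v,-v)$ in a selector or pin of $u$. Let $\varphi(c)=g_uv$ if this cell is the leader, and $\varphi(c)=-v$ if it is not. For all other candidates, let $\varphi(c)=0$.
\end{itemize}
Let $\Omega=7d|\C_0|$, $\beta^\star=6pM+3k/M$, and $\eta^\star=2s/3$. Note that $\eta^\star$ is the number of pins. Set
\[
\cost(c)=\Omega^2\beta(c)+\Omega\,\eta(c)+\varphi(c)\quad\text{for }c\in\C_0,
\qquad
\bgt=\cost(\C_0)-\Omega^2\beta^\star-\Omega\,\eta^\star .
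\]
Each wall candidate has cost $\bgt+1$. For every set $K$, we have $|\varphi(K)|<\Omega$ and $|\Omega(\eta(K)-\eta^\star)+\varphi(K)|<\Omega^2$. In particular, $\bgt\geq0$ because $\beta(\C_0)>\beta^\star$, and all costs are positive. Moreover, $\cost(\C\setminus K)\leq\bgt$ holds if and only if $K$ contains all wall candidates and
\begin{equation}\label{eq:lex}
(\beta(K),\eta(K),\varphi(K))\geq(\beta^\star,\eta^\star,0)\quad\text{lexicographically.}
\end{equation}

The next lemma is the core of the reduction. It rules out solutions that move candidates from one part of the layout to another in order to save disagreements.

\begin{lemma}\label{lem:rigid}
Let $K$ be a solution, and let $K^{\uparrow}$ be the set of its candidates in upper cells. Then $K$ has exactly $M$ candidates in every selector, $\tau(K^\uparrow)=k/M$, and $\beta(K)=\beta^\star$. Furthermore, two candidates of $K$ disagree only if their cells cross.
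\end{lemma}
\begin{proof}
By Lemma~\ref{lem:geometry}, every candidate of $K^\uparrow$ disagrees with at least $tM$ wall candidates, all of which are kept. Since $k\leq 8tMs$, we get $|K^\uparrow|\leq8s=M/3$.

For a selector $V$, let $\nu_V$ be the number of candidates of $K$ in $V$. Define the total surplus and the total deficit by
\[
e^+=\sum_V\max(\nu_V-M,0),\qquad e^-=\sum_V\max(M-\nu_V,0).
\]
Each $c\in K^\uparrow$ disagrees with at least $M\tau(c)-e^-$ kept candidates in the lower cells that cross its own. By Observation~\ref{obs:layout}(d) and Lemma~\ref{lem:bundles}, there are at least $Me^+$ further disagreements inside selectors. Therefore,
\[
k\geq\dis(K)\geq M\tau(K^\uparrow)-\frac M3e^-+Me^+ .
\]
With $\theta=\tau(K^\uparrow)-k/M$, this reads $3\theta\leq e^--3e^+$. Using~\eqref{eq:lex}, we obtain
\[
0\leq\beta(K)-\beta^\star=3\theta+2(e^+-e^-)\leq-e^+-e^- .
\]
Hence $e^+=e^-=0$, $\beta(K)=\beta^\star$, and $\theta=0$. Pairs from crossing cells now account for exactly $M\tau(K^\uparrow)=k$ disagreements, so there are no others.
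\end{proof}

\begin{lemma}\label{lem:one}
There is a satisfying assignment if and only if the constructed instance has a solution.
\end{lemma}
\begin{proof}
For the forward direction, let $z$ be a satisfying assignment. Keep all wall candidates. In every selector and pin of variable $u$, keep the bundle with offset $(z_u,-z_u)$. In the test for $E_{u,u'}$, keep the candidate with offset $(z_u,-z_{u'})$. The resulting set $K$ satisfies~\eqref{eq:lex} with equality. Kept candidates in a common column have equal first offsets, and those in a common row have equal second offsets. By Observation~\ref{obs:layout}, only pairs from crossing cells disagree. Lemma~\ref{lem:geometry} then gives $\dis(K)=k$.

For the reverse direction, let $K$ be a solution. By Lemma~\ref{lem:rigid}, any two candidates of $K$ in a common row or column agree. By Observation~\ref{obs:layout}(d), $K$ therefore contains exactly one full bundle of each selector and at most one candidate of each pin. As $\beta(K)=\beta^\star$, condition~\eqref{eq:lex} gives $\eta(K)\geq\eta^\star$. Thus $K$ contains exactly one candidate of each pin, and~\eqref{eq:lex} now gives $\varphi(K)\geq0$.

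Say that a selector or pin has \emph{value} $v$ if its kept offset is $(v,-v)$. Let $z_u$ be the value of the leader of $u$. By Observation~\ref{obs:layout}(b) and (c), values do not decrease when we move up a column or leftwards along a row. The two other selectors of $u$ are reached from the leader by one such move. Each pin of $u$ is reached by one further move. So all these cells have value at least $z_u$. On the other hand,
\[
0\leq\varphi(K)=\sum_{u\in[p]}\ \sum_{V}\bigl(z_u-\text{value of }V\bigr),
\]
where $V$ ranges over the selectors and pins of $u$ other than its leader. Hence all of them have value exactly $z_u$.

Consider a kept candidate with offset $(v,-v')$ in the test $(\ell,\ell+D)$. Its column contains the selector $(\ell,\ell)$ below it and a pin above it, both of value $z_{o(\ell)}$. Thus $v=z_{o(\ell)}$. Its row contains a pin to its left and the selector $(\ell+D,\ell+D)$ to its right, both of value $z_{o(\ell+D)}$. Thus $v'=z_{o(\ell+D)}$.

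It follows that $K$ has at most one candidate in each upper cell. Since $\tau(K^\uparrow)=\sum_U\tau(U)$ and every $\tau(U)$ is positive, $K$ has a candidate in every test. These candidates show that $z$ satisfies all the relations.
\end{proof}

\begin{theorem}\label{thm:one}
For every fixed $\alpha>0$, \cd with one ranking and costs in $\{1,\ldots,\lfloor m^\alpha\rfloor\}$ is \np-complete, and it is \wone-hard with parameter $k$. Under ETH, it has no $f(k)\,m^{o(k^{1/5})}$-time algorithm.
\end{theorem}
\begin{proof}
Membership in \np{} is clear. The construction takes polynomial time, and all its costs are polynomial in $t$ and $N$. Append polynomially many candidates of cost $1$ to the end of both rankings, in the same order, until the largest cost is at most $m^\alpha$. They take part in no disagreement, so the answer is unchanged. Finally, $s$ and $M$ are $\Theta(t^2)$ and each $\tau(U)$ is $\Theta(t)$, so $k=\Theta(t^5)$. The three lower bounds follow from Lemma~\ref{lem:one}, Proposition~\ref{prop:gt}, and the \np-hardness of \gt.
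\end{proof}

The disagreeing pairs of two rankings are the edges of a permutation graph, and $\dis(K)$ counts the edges not covered by $\C\setminus K$. This is the correspondence used in~\cite{JT}, and it gives the following.

\begin{corollary}
On permutation graphs with polynomially bounded vertex weights, weighted partial vertex cover is \np-complete. It is also \wone-hard when parameterized by the number of edges that may remain uncovered.
\end{corollary}

\section{Candidate Deletion with Two Rankings and Unit Costs}\label{sec:two}

In this section, we show that a second ranking can take over the role of the costs. By Observation~\ref{obs:layout}, a $t\times t$ array of cells expresses \gt directly, provided that a solution keeps one bundle from each cell. We enforce this with bundles of rapidly growing sizes. The second ranking penalizes the use of several bundles from one cell, and it also charges each cell a suitable amount per kept candidate.

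\paragraph{The candidates.} Given an instance of \gt, let $s=t^2$. Let $V_1,\ldots,V_s$ be the cells $(x,y)\in[t]^2$ in lexicographic order. Let $A_{uv}=1$ if $V_u$ and $V_v$ cross, and $A_{uv}=0$ otherwise. For $u=1,\ldots,s$, define
\[
H_u=\sum_{v<u}M_v,\qquad Q_u=(H_u+1)^2,\qquad M_u=10s^2Q_u .
\]
If $V_u$ has column $j$ and row $i$, then it contains a bundle of $M_u$ candidates with offset $(a,b)$ for each $(a,b)\in S_{i,j}$. Let $F$ be the set of all these candidates. Put $h=\sum_uM_u$ and
\[
w_u=h-\sum_vA_{uv}M_v-(M_u-Q_u)>0,\qquad W=\sum_uw_u,\qquad \kappa=\sum_{v\leq u}w_vw_u,
\]
\[
k_0=\kappa+2Wh+\sum_uw_uM_u+\sum_{u<v}A_{uv}M_uM_v,\qquad \Lambda=2k_0+17s^2(h+1)^3 .
\]
We add \emph{auxiliary} candidates: sequences $L_u$ and $P_u$ of length $w_u$ for each $u\in[s]$, and a sequence $G$ of length $\Lambda$.

\paragraph{The rankings.} Let $F^{\mathrm{hor}}$ and $F^{\mathrm{ver}}$ be the horizontal and vertical rankings of $F$. Let $\overline{V}_u$ list the bundles of $V_u$ in the reverse of their horizontal order, with each bundle listed by increasing copy number. Writing rankings as concatenations, we set
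\begin{align*}
X&=L_1\cdots L_s\;\,F^{\mathrm{hor}}\;\,P_1\cdots P_s\;\,G,\\
R_1&=L_1\cdots L_s\;\,P_1\cdots P_s\;\,G\;\,F^{\mathrm{ver}},\\
R_2&=(P_1\overline{V}_1L_1)\,(P_2\overline{V}_2L_2)\cdots(P_s\overline{V}_sL_s)\;\,G .
\end{align*}
All costs are $1$, the budget is $\bgt=|F|-h$, and $k=h\Lambda+k_0$.

\begin{lemma}\label{lem:count}
Count disagreements with $X$ over both $R_1$ and $R_2$.
\begin{enumerate}
\item[(a)] There are $\kappa$ disagreements among the auxiliary candidates. A candidate of $V_u$ has $\Lambda+2W+w_u$ disagreements with them, including one with each member of $G$.
\item[(b)] Two candidates of the same cell have no disagreement if they share a bundle, and at least one otherwise.
\item[(c)] If $V_u$ and $V_v$ share neither a row nor a column, then each pair with one candidate from each has $A_{uv}$ disagreements.
\item[(d)] Two candidates from distinct cells of a common column or row have no disagreement if and only if their offsets satisfy the inequality in Observation~\ref{obs:layout}(b) or (c), respectively.
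\end{enumerate}
\end{lemma}
\begin{proof}
Auxiliary candidates disagree only in $R_2$, where $P_v$ precedes $L_u$ for $v\leq u$. In $R_1$, a candidate of $V_u$ disagrees with $G$ and with every $P_v$, which gives $\Lambda+W$ disagreements. In $R_2$, it disagrees with $P_v$ for $v\leq u$ and with $L_v$ for $v\geq u$, which gives $W+w_u$. This proves (a).

A bundle has the same internal order in all three rankings, and $R_2$ reverses the bundles of a cell. This proves (b). Finally, $R_2$ orders candidates from different columns as $X$ does, and it orders candidates from different cells of one column as $R_1$ does. So (c) and (d) follow from Observation~\ref{obs:layout}.
\end{proof}

\begin{lemma}\label{lem:guard}
Every solution keeps exactly $h$ candidates of $F$ and all auxiliary candidates.
\end{lemma}
\begin{proof}
By the choice of budget, a solution $K$ keeps $h+r$ candidates of $F$ for some $r\geq0$, and it deletes at most $r$ auxiliary candidates. Suppose that $r\geq1$. The disagreements between $F$ and $G$ give $(h+1)(\Lambda-r)\leq h\Lambda+k_0$. Hence
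\[
r\geq\frac{\Lambda-k_0}{h+1}\geq\frac{\Lambda}{2(h+1)} .
\]
Some cell therefore contains $\nu\geq\Lambda/(2s(h+1))\geq2h$ kept candidates. Bundles have size at most $h$, so Lemmas~\ref{lem:bundles} and~\ref{lem:count}(b) give
\[
\dis(K)\geq\frac{\nu(\nu-h)}2\geq\frac{\nu^2}4\geq\frac{\Lambda^2}{16s^2(h+1)^2}>(h+1)\Lambda\geq k .
\]
This is a contradiction, so $r=0$.
\end{proof}

Now consider any set $K$ consisting of all auxiliary candidates and $h$ candidates of $F$. Suppose that it has $M_u+\delta_u$ candidates in $V_u$, so that $\delta_u\geq-M_u$ and $\sum_u\delta_u=0$. Let $I_u$ be the number of its disagreements inside $V_u$. Let $J$ be the number of its disagreements between distinct cells that share a row or a column. By Lemma~\ref{lem:count},
\[
\dis(K)=\kappa+h(\Lambda+2W)+\sum_uw_u(M_u+\delta_u)+\sum_{u<v}A_{uv}(M_u+\delta_u)(M_v+\delta_v)+\sum_uI_u+J .
\]
Expanding, and using the definition of $w_u$ together with $\sum_u\delta_u=0$, we get
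\begin{equation}\label{eq:excess}
\dis(K)-k=\sum_u\psi_u+\sum_{u<v}A_{uv}\delta_u\delta_v+J,
\qquad\text{where }\psi_u=I_u-(M_u-Q_u)\delta_u .
\end{equation}

\begin{lemma}\label{lem:balanced}
If $K$ is a solution, then $\delta_u=0$ for all $u\in[s]$.
\end{lemma}
\begin{proof}
If $\delta_u\leq0$, then $\psi_u\geq(M_u-Q_u)|\delta_u|$. If $\delta_u>0$, then the two bounds of Lemma~\ref{lem:bundles} give
\begin{equation}\label{eq:psi}
\psi_u\geq Q_u\delta_u\qquad\text{and}\qquad\psi_u\geq\delta_u(\delta_u-M_u)/2 .
\end{equation}
In particular, every $\psi_u$ is nonnegative. Let $\Delta$ be the sum of the positive $\delta_u$, so the negative ones sum to $-\Delta$. Then $\sum_{u<v}A_{uv}\delta_u\delta_v\geq-\Delta^2$, and~\eqref{eq:excess} yields $\sum_u\psi_u\leq\Delta^2$.

Suppose that $\Delta>0$, and let $u$ be the largest index with $\delta_u\neq0$. We contradict the last inequality in each of two cases.
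\begin{description}
\item[Case 1: $\delta_u>0$.] All negative entries have index below $u$, so $\Delta\leq H_u$. By~\eqref{eq:psi}, $\psi_u\geq Q_u>\Delta^2$.

\item[Case 2: $\delta_u=-e$ with $1\leq e\leq M_u$.] Here $e\leq\Delta\leq e+H_u$, so $\Delta^2<e^2+eQ_u$. Hence
\[
\psi_u-\Delta^2>e(M_u-2Q_u-e).
\]
If $e\leq M_u-2Q_u$, then $\psi_u>\Delta^2$ and we are done. Otherwise, $e>8s^2Q_u$, and the display still gives $\psi_u-\Delta^2>-2Q_ue$. Some $v<u$ has $\delta_v\geq e/s\geq2H_u\geq2M_v$. By~\eqref{eq:psi},
\[
\psi_v\geq\frac{\delta_v^2}{4}\geq\frac{e^2}{4s^2}\geq2Q_ue .
\]
Thus $\psi_u+\psi_v>\Delta^2$.\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{thm:two}
\cd with two rankings and unit costs is \wone-hard with parameter $k$.
\end{theorem}
\begin{proof}
The numbers $M_u$, $w_u$, $\Lambda$, and $k$ depend only on $t$. The construction therefore takes time $f(t)N^{\mathcal{O}(1)}$. By Proposition~\ref{prop:gt}, it remains to show that the two instances are equivalent.

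For the forward direction, take a valid choice of pairs. Keep the corresponding bundle in each cell, together with all auxiliary candidates. This deletes exactly $\bgt$ candidates, and all $\delta_u$ and $I_u$ vanish. By transitivity, the required inequalities hold between any two cells of a column or row, so $J=0$. By~\eqref{eq:excess}, the distance is $k$.

For the reverse direction, let $K$ be a solution. By Lemmas~\ref{lem:guard} and~\ref{lem:balanced}, equation~\eqref{eq:excess} applies and gives $\sum_uI_u+J\leq0$. Since $I_u=0$, the $M_u$ kept candidates of $V_u$ form one bundle. Since $J=0$, Lemma~\ref{lem:count}(d) shows that the offsets of these bundles solve the \gt instance.
\end{proof}

\section{Candidate Deletion with One Ranking and Small Costs}\label{sec:fpt}

In this section, we give the algorithm that complements the two lower bounds. Candidates of cost zero can be deleted at the outset, so we assume that all costs are positive. Let $\rho$ be the ratio of the largest cost to the smallest. Call a set $K$ \emph{optimal} if it maximizes $\cost(K)$ subject to $\dis(K)\leq k$. It suffices to compute this maximum.

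We begin with a standard decomposition, which holds for any number of rankings. Join two candidates of $K$ by an edge if they disagree in $X$ and some $R_i$. The \emph{components} of $K$ are the connected components of this graph.

\begin{lemma}\label{lem:components}
If $\dis(K)\leq k$, then every component of $K$ has at most $k+1$ candidates. The components can be ordered so that each entirely precedes the next in $X$ and in every $R_i$.
\end{lemma}
\begin{proof}
A connected graph with at most $k$ edges has at most $k+1$ vertices. Next, let $c\prec_Xc'$ be adjacent. A candidate between them in $X$ must be adjacent to one of them, since otherwise every $R_i$ would place $c$ before $c'$. Hence each component is an interval of $X|_K$. Candidates from different components are ordered in every $R_i$ as they are in $X$.
\end{proof}

This already gives the simple algorithm mentioned in the introduction. List all sets of at most $k+1$ candidates. Then use dynamic programming to find a sequence of them of maximum cost, each entirely preceding the next, with total distance at most $k$.

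From now on, there is a single ranking $R$, and our aim is to avoid listing these sets. The \emph{box} $(x',x]\times(y',y]$ is the set of candidates whose position in $X$ lies in $(x',x]$ and whose position in $R$ lies in $(y',y]$. A set of candidates is \emph{increasing} if no two of them disagree, and \emph{decreasing} if every two of them disagree. A box is \emph{shallow} if its increasing subsets have size at most $\lambda=\lfloor\rho(k+1)\rfloor$. This can be checked in polynomial time.

\begin{lemma}\label{lem:shallow}
Let $Z$ be a component of an optimal set $K$. Then the smallest box containing $Z$ is shallow.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:components}, this box contains no candidate of $K\setminus Z$, and each candidate in it agrees with all of $K\setminus Z$. Suppose that it has an increasing subset $Y$ with $|Y|>\rho(k+1)$. As $|Z|\leq k+1$, we have $\cost(Y)>\cost(Z)$. Replacing $Z$ by $Y$ increases the cost and creates no disagreement, which contradicts optimality.
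\end{proof}

For a box $B$ and $0\leq j\leq k$, let $\best(B,j)$ be the maximum cost of a set $Z\subseteq B$ with $|Z|\leq k+1$ and $\dis(Z)\leq j$.

\begin{lemma}\label{lem:cut}
If $B$ is shallow, then $\best(B,j)$ can be computed in time $((k+1)\lambda)^{k+1}|\mathcal{I}|^{\mathcal{O}(1)}$.
\end{lemma}
\begin{proof}
Group the candidates of $B$ by the size of the largest increasing subset of $B$ that ends at them. This partitions $B$ into at most $\lambda$ decreasing sets, which we call \emph{layers}. We list each layer in the order of $X$, which is the reverse of its order in $R$.

We search for $Z=\{c_1\prec_X\cdots\prec_Xc_r\}$. Try every $r\leq k+1$, every relative order of $c_1,\ldots,c_r$ in $R$ with at most $j$ disagreements, and every choice of a layer for each $c_i$. There are $\mathcal{O}(((k+1)\lambda)^{k+1})$ choices in total. Fix one. Let $n_i$ be the size of the layer chosen for $c_i$, and let $z_i\in[n_i]$ be the unknown index of $c_i$ in that layer.

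Every requirement now has the form $c_i\prec_Xc_{i'}$ or $c_{i'}\prec_Rc_i$. In both cases, once $z_i$ is fixed, the admissible candidates $c_{i'}$ form a suffix of their layer. In both cases, this suffix can only shrink as $z_i$ grows. So the requirement reads $z_{i'}\geq g(z_i)$ for some nondecreasing function $g\colon[n_i]\to[n_{i'}+1]$.

For $a\in[n_i+1]$, introduce a Boolean variable $\xi_{i,a}$ that stands for $z_i\geq a$. Fix $\xi_{i,1}=1$ and $\xi_{i,n_i+1}=0$, and impose $\xi_{i,a+1}\Rightarrow\xi_{i,a}$. Since $g$ is nondecreasing, $z_{i'}\geq g(z_i)$ is equivalent to the implications $\xi_{i,a}\Rightarrow\xi_{i',g(a)}$ for $a\in[n_i]$. The indicator of $z_i=a$ is $\xi_{i,a}-\xi_{i,a+1}$, so $\cost(Z)$ is linear in these variables. Maximizing a linear function of Boolean variables subject to implications is the maximum closure problem. It is solvable in polynomial time by a minimum cut computation~\cite{Picard}.
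\end{proof}

\begin{theorem}\label{thm:fpt}
\cd with one ranking can be solved in time $(\rho(k+1)^2)^{k+1}|\mathcal{I}|^{\mathcal{O}(1)}$, where $\rho$ is the ratio of the largest cost to the smallest positive cost.
\end{theorem}
\begin{proof}
We may assume that $k\leq m^2$. We fill a table $T[x,y,j]$ for $0\leq x,y\leq m$ and $0\leq j\leq k$.

\textbf{Base Case:} If $x=0$ or $y=0$, then $T[x,y,j]=0$.

\textbf{Recursive Step:} Otherwise, $T[x,y,j]$ is the maximum of $T[x-1,y,j]$, $T[x,y-1,j]$, and all values
\[
T[x',y',j-j']+\best\bigl((x',x]\times(y',y],\,j'\bigr)
\]
for which $0\leq x'<x$, $0\leq y'<y$, $0\leq j'\leq j$, and the box $(x',x]\times(y',y]$ is shallow.

Candidates in $(0,x']\times(0,y']$ agree with those in $(x',x]\times(y',y]$. By induction, $T[x,y,j]$ is therefore the cost of some subset of $(0,x]\times(0,y]$ with at most $j$ disagreements.

Conversely, let $K$ be optimal. By Lemmas~\ref{lem:components} and~\ref{lem:shallow}, the smallest boxes of its components are shallow and follow one another in both rankings. Each component $Z$ costs at most $\best(B,\dis(Z))$, where $B$ is its box. Applying the recurrence along these boxes gives $T[m,m,k]\geq\cost(K)$.

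Thus we accept if and only if $T[m,m,k]\geq\cost(\C)-\bgt$. The table needs polynomially many values of $\best$, and Lemma~\ref{lem:cut} gives the running time.
\end{proof}

\begin{corollary}\label{cor:subpoly}
Let $\varepsilon\colon\mathbb{N}\to\mathbb{Q}$ be a computable nonincreasing function that tends to $0$. Then \cd with one ranking and costs at most $m^{\varepsilon(m)}$ is fixed-parameter tractable in $k$.
\end{corollary}
\begin{proof}
If $\varepsilon(m)\leq1/(k+1)$, then $\rho^{k+1}\leq m$ and we apply Theorem~\ref{thm:fpt}. Otherwise, $m$ is bounded by a computable function of $k$, and we try all subsets of $\C$.
\end{proof}

Theorem~\ref{thm:main} now follows. Theorem~\ref{thm:fpt} covers $n=1$ and $\alpha=0$, Theorem~\ref{thm:one} covers $\alpha>0$, and Theorem~\ref{thm:two} covers $n\geq2$.

\section{Conclusion}\label{sec:conclusion}

We have shown how far the polynomial-time algorithm for distance zero extends to a fixed-parameter algorithm for distance $k$. It extends to one ranking with subpolynomial costs. Unless $\mathsf{FPT}=\wone$, it extends neither to polynomial costs nor to a second ranking. Under ETH, Theorem~\ref{thm:one} also shows that the factor $\rho^{k+1}$ in Theorem~\ref{thm:fpt} cannot be replaced by $f(k)\rho^{o(k^{1/5})}$.

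We do not know whether the exponent $k^{1/5}$ is the right one for a single ranking. Our reduction for two rankings increases the parameter superpolynomially, and it would be interesting to find one that does not. Finally, the reduction for one ranking uses many different costs. Is the one-ranking problem fixed-parameter tractable when every candidate either has unit cost or cannot be deleted at all?

\end{document}
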